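# Anytime Marginal MAP Inference with Optimal Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately marginal MAP can be solved by propagating $k$ factors per node of a clique tree. For $m$ nodes and separators with at most $d\le k$ configurations, we obtain bounds whose ratio is $(1-k^{-2/(d-1)})^{-O(m)}$, whatever the numerical parameters of the model. We show that this is optimal for all $k$ and $d$, up to an absolute constant in the exponent. The resulting anytime algorithm also halves the exponent in the running time of the known approximation schemes, up to an arbitrarily small constant.

## 1. Introduction

In the marginal maximum a posteriori (MAP) problem, some variables of a graphical model are summed out, and one seeks the most probable assignment to the others.

The problem is NP-hard to approximate even at bounded treewidth (Park & Darwiche, 2004). If the number of states per variable is also bounded, it has a fully polynomial-time approximation scheme (de Campos, 2011; see Mauá et al., 2012, for influence diagrams). These schemes keep one message per cell of a geometric grid. For a clique tree with $m$ nodes, accuracy $1+\varepsilon$, and messages with $d$ entries spanning $b$ binary orders of magnitude, this gives sets of size about $(mb/\varepsilon)^{d-1}$ once dominated messages are removed. Each node then tries all combinations of the messages it receives.

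Anytime solvers are mostly based on search (e.g., Marinescu et al., 2018). The work closest to ours is that of Mauá & de Campos (2012), who instead propagate a limited number of factors per node. Their main result, Theorem 4 in their paper, states that the lower and upper bounds they compute satisfy

$$Z_u\le Z_l\prod_{i}\epsilon(\mathcal V_i),\tag{1}$$

where $\epsilon(\mathcal V_i)$ is the largest entrywise ratio between a factor at node $i$ and its retained representative. These ratios are known only after the computation, and the authors leave open how the numerical parameters of the model affect the complexity.

Pruning a single set of vectors is a classical problem in geometry. In fixed dimension $d$, a subset of size $k$ preserves linear maxima up to error $O(k^{-2/(d-1)})$, and this rate is optimal (Dudley, 1974; Bronshteyn & Ivanov, 1976). Such subsets are known as kernels (Agarwal et al., 2004) or, for nonnegative objectives, as regret-minimizing sets (Nanongkai et al., 2010; Agarwal et al., 2017). Barvinok (2014) studies related questions in high dimension. These results do not say which combinations of incoming messages a node should keep.

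In this paper, we prune by maximizing weighted geometric means, with weights fixed in advance. This rule commutes with products of factors. Writing

$$\ell(k,d)=-\ln\big(1-k^{-2/(d-1)}\big),$$

we replace (1) by $Z_u\le Z_l\,e^{Cm\ell(k,d)}$ for all $k\ge d\ge2$, with $C$ an absolute constant (Theorem 1). We prove an unconditional matching lower bound (Theorem 3). We then obtain accuracy $1+\varepsilon$ with $O(N(m/\varepsilon)^{\rho/2+\alpha})$ arithmetic operations (Theorem 2 and Corollary 1). Here $N$ counts table entries, $\alpha>0$ is arbitrary, and $\rho$ is a structural parameter smaller than the number of configurations of the largest clique. Finally, we show that reducing the exponent $\rho/2$ would give a faster algorithm for Subset Sum (Theorem 4).

## 2. Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. Given discrete variables $\mathbf X=(X_1,\dots,X_n)$ and $\mathcal I\subseteq[n]$, the symbol $\mathbf X_{\mathcal I}$ stands both for the variables indexed by $\mathcal I$ and for their set of configurations. In particular, $|\mathbf X_\emptyset|=1$.

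A *factor* is a nonnegative function on such a set. We also regard it as a factor over any larger set of variables. Products are pointwise, and $\langle\psi,\mu\rangle=\sum_y\psi(y)\mu(y)$.

For distributions $\pi,p$ and a factor $\mu$ on the same set, let

$$\mathrm{KL}(\pi\|p)=\sum_{y:\pi(y)>0}\pi(y)\ln\frac{\pi(y)}{p(y)},\qquad S_\pi(\mu)=\sum_{y:\pi(y)>0}\pi(y)\ln\mu(y).$$

Both may be infinite. We call $S_\pi(\mu)$ the *score* of $\mu$. It is the logarithm of a weighted geometric mean.

## 3. Clique-Tree Computation

We use the formulation of Mauá & de Campos (2012). The input is a tree on $[m]$ with root $r$. Each node $i$ has an index set $\mathcal I_i$ and a finite nonempty set $\mathcal K_i$ of factors over $\mathbf X_{\mathcal I_i}$. The nodes containing any given index form a nonempty subtree. The goal is to find

$$Z^*=\max_{\phi_i\in\mathcal K_i}\ \sum_{\mathbf X}\prod_{i\in[m]}\phi_i$$

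and a choice of factors attaining it.

Marginal MAP is the case in which each decision variable is assigned to one clique, and $\mathcal K_i$ lists the products of the clique's factor with the indicators of the possible values of its decisions. Conversely, a choice from any $\mathcal K_i$ can be encoded by a decision variable that occurs only in clique $i$. Let $N=\sum_i|\mathcal K_i||\mathbf X_{\mathcal I_i}|$. For MAP problems of bounded width and bounded number of states, $N=O(m)$.

Let $pa(i)$ and $ch(i)$ denote the parent and the children of $i$. The *separator* of $i$ is $\mathcal S_i=\mathcal I_i\cap\mathcal I_{pa(i)}$, with $\mathcal S_r=\emptyset$. A choice of factors is evaluated by computing the messages

$$\mu_i=\sum_{\mathbf X_{\mathcal I_i\setminus\mathcal S_i}}\phi_i\prod_{j\in ch(i)}\mu_j\tag{2}$$

from the leaves upward. Let $\mathcal A_i$ be the set of all messages that can arise at node $i$. Then $Z^*=\max\mathcal A_r$.

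The next example shows the limits of the guarantee (1).

**Example 1.** *Suppose a node holds the $k+1$ messages $(a^j,a^{k-j})$, $j=0,\dots,k$, where $a>1$. None is dominated by another or is a convex combination of the others, and any $k$ representatives give $\epsilon(\mathcal V_i)\ge a$. So the product in (1) is not bounded by any function of $m$, $d$ and $k$. Even with all entries in $[1,2]$, taking $a=2^{1/k}$ gives $\ln\epsilon(\mathcal V_i)\ge(\ln2)/k$, whereas $\ell(k,2)=O(k^{-2})$.*

Our algorithm can prune several siblings together. A *grouping* partitions the children of each node into groups. The *dimension* $d_G$ of a group $G$ is the number of configurations of the variables in $\bigcup_{j\in G}\mathcal S_j$. The *order* of the grouping is

$$\rho=\max_{i\in[m]}\ \sum_{\text{groups }G\subseteq ch(i)}(d_G-1).$$

With singleton groups, the dimensions are the separator sizes $|\mathbf X_{\mathcal S_j}|$. With one group per node, a clique tree of width $w$ over variables with at most $s$ states has $\rho\le s^{w+1}-1$, regardless of its degrees.

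**Example 2.** *Consider a pairwise model on a rooted tree of variables with $s$ states. Create a clique for the root variable and one for each edge, and attach each edge clique to the clique directly above it. All children of a clique then have the same one-variable separator. One group per node gives $\rho=s-1$.*

## 4. Nets of Distributions

A set $\mathcal N$ of distributions on $d$ points is a *$\delta$-net* if for every distribution $p$ some $\pi\in\mathcal N$ satisfies $\mathrm{KL}(\pi\|p)\le\delta$. The support of $\pi$ is then contained in that of $p$. Consequently, a $\delta$-net on $d$ points contains a $\delta$-net on any smaller number of points.

Our first net rounds square roots of probabilities, a familiar device in divergence covering (see, e.g., Tang, 2022).

**Lemma 1.** *Let $d,t\ge1$ be integers and $R=(t+1)\sqrt d$. There is a set $\mathcal N_{d,t}$ of at most $(6t+12)^{d-1}$ distributions on $d$ points such that for every distribution $p$, some $\pi\in\mathcal N_{d,t}$ satisfies*

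$$\mathrm{KL}(\pi\|p)\le 2/t^2\qquad\text{and}\qquad p(y)\ge R^{-2}\ \text{ whenever }\pi(y)>0.$$

*Proof.* Consider the nonnegative integer vectors $u$ with $\|u\|\le R<\|u+\mathbf 1\|$. They are nonzero because $\|\mathbf 1\|<R$. Let $\mathcal N_{d,t}$ consist of the distributions $\pi(y)=u_y^2/\|u\|^2$.

No two of these vectors differ by a positive multiple of $\mathbf 1$, so the map $u\mapsto u-(\min_yu_y)\mathbf 1$ is injective on them. Each image has a zero coordinate and coordinate sum at most $R\sqrt d=(t+1)d$. Hence

$$|\mathcal N_{d,t}|\le d\binom{(t+2)d-1}{d-1}\le d\,(t+2)^{d-1}\frac{d^{d-1}}{(d-1)!}\le\big(2e(t+2)\big)^{d-1},$$

where we used $d\le2^{d-1}$ and $d^{d-1}/(d-1)!=\prod_{j<d}(1+1/j)^j\le e^{d-1}$.

Given $p$, set $v_y=R\sqrt{p(y)}$ and $u_y=\lfloor v_y\rfloor$. Since $\|v\|=R$, the vector $u$ is one of those above. Let $\pi$ be its distribution. If $\pi(y)>0$, then $v_y\ge1$, so $p(y)\ge R^{-2}$. Moreover, $\|v-u\|\le\sqrt d$, so $\|u\|\ge t\sqrt d$.

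The function $g(z)=2z^2\ln z-z^2+1$ has $g(1)=g'(1)=0$ and $g''\le4$ on $(0,1]$. Therefore $g(z)\le2(1-z)^2$ on $[0,1]$. Using $\ln z\le z-1$, we get

$$\|u\|^2\,\mathrm{KL}(\pi\|p)=\sum_{y:u_y>0}u_y^2\ln\frac{u_y^2}{v_y^2}+\|u\|^2\ln\frac{\|v\|^2}{\|u\|^2}\le\sum_{y:v_y>0}v_y^2\,g\Big(\frac{u_y}{v_y}\Big)\le2\|v-u\|^2\le2d.$$

Dividing by $\|u\|^2\ge t^2d$ completes the proof. □

This net is exponentially large in $d$. For smaller budgets we use the method of types (Cover & Thomas, 2006, Chapter 11).

**Lemma 2.** *For all integers $k\ge d\ge2$, there is a $2000\,\ell(k,d)$-net on $d$ points with at most $k$ elements.*

*Proof.* Write $\ell=\ell(k,d)$ and $x=(\ln k)/(d-1)$. Then $\ell=-\ln(1-e^{-2x})$, so $\ell\ge e^{-2x}$ and $\ell\ge\ln\frac1{2x}$.

If $e^x\ge18$, apply Lemma 1 with $t=\lfloor e^x/6\rfloor-2\ge1$. The net has at most $k$ elements. Since $e^x<6(t+3)\le24t$, we have $2/t^2\le1152\,\ell$.

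If $e^x<18$, let $t\ge1$ be the largest integer with $\binom{t+d-1}{t}\le k$. Let $\mathcal N$ consist of the $\binom{t+d-1}{t}$ distributions whose entries are multiples of $1/t$. The empirical distribution of $t$ independent samples from $p$ equals a given $\pi$ with probability at most $e^{-t\,\mathrm{KL}(\pi\|p)}$. Some $\pi\in\mathcal N$ occurs with probability at least $1/|\mathcal N|$. Thus $\mathcal N$ is a $\delta$-net for

$$\delta=\tfrac1t\ln|\mathcal N|\le\ln\big(e(1+z)\big),\qquad z=(d-1)/t.$$

By maximality of $t$, we have $\ln k<\ln\binom{t+d}{t+1}\le2t\ln(e(1+z))$. If $z\ge1$, then $\ln(e(1+z))\le2\sqrt z$, and so $x<4/\sqrt z$. In all cases, $z\le\max\{1,16/x^2\}\le64e^{2\ell}$. It follows that $\delta\le6+2\ell$. This is at most $2000\,\ell$, because $\ell\ge e^{-2x}>1/324$. □

## 5. Propagating Sets

Algorithm 1 equips each group $G$ with a $\delta_G$-net on its $d_G$ configurations. For each distribution in the net, it selects the best-scoring message of every child in the group and multiplies the selected messages.

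---

**Algorithm 1** NET-ELIMINATION

**Require:** A clique tree with sets $\mathcal K_i$, a grouping, and a $\delta_G$-net $\mathcal N_G$ for each group $G$
**Ensure:** $Z_l\le Z^*\le Z_u$

1. **for** each node $i$, children before parents, **do**
2. &emsp;**for** each group $G\subseteq ch(i)$ and each $\pi\in\mathcal N_G$ **do**
3. &emsp;&emsp;for each $j\in G$, select $\mu_j^\pi\in\mathcal M_j$ of maximum score $S_\pi$
4. &emsp;&emsp;set $\nu_G^\pi=\prod_{j\in G}\mu_j^\pi$
5. &emsp;set $\mathcal M_i=\big\{\sum_{\mathbf X_{\mathcal I_i\setminus\mathcal S_i}}\phi_i\prod_{G\subseteq ch(i)}\nu_G^{\pi_G}\ :\ \phi_i\in\mathcal K_i,\ \pi_G\in\mathcal N_G\big\}$
6. **return** $Z_l=\max\mathcal M_r$ and $Z_u=Z_l\exp\big(\sum_G\delta_G\big)$

---

A node $j\in G$ thus sends at most $|\mathcal N_G|$ factors to its parent. With singleton groups, this is the FACTOR-SET-ELIMINATION scheme of Mauá & de Campos (2012) with a different pruning rule and upper bound. By induction, $\mathcal M_i\subseteq\mathcal A_i$. So $Z_l$ is the value of a feasible solution, which can be recovered with back pointers.

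### 5.1. Pruning

The rest of the model acts on a group through an unknown factor $\psi$. The next result shows that the selected products are nearly optimal for every $\psi$. Its proof uses the variational inequality for log-partition functions, which Liu & Ihler (2013) applied to marginal MAP. The link between linear objectives and weighted geometric means also underlies the entropy of convex corners (Csiszár et al., 1990).

**Lemma 3.** *For every group $G$ and every factor $\psi$ on its configurations,*

$$\max_{\pi\in\mathcal N_G}\langle\psi,\nu_G^\pi\rangle\ \ge\ e^{-\delta_G}\max_{\mu_j\in\mathcal M_j,\ j\in G}\Big\langle\psi,\prod_{j\in G}\mu_j\Big\rangle.$$

*Proof.* Let $V$ be the maximum on the right, attained by $(\mu_j^*)_{j\in G}$. We may assume $V>0$. Then $p=\psi\prod_j\mu_j^*/V$ is a distribution. Choose $\pi\in\mathcal N_G$ with $\mathrm{KL}(\pi\|p)\le\delta_G$. Every $\mu_j^*$ is positive on the support of $\pi$, and

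$$\frac{\langle\psi,\nu_G^\pi\rangle}{V}\ge\sum_{y:\pi(y)>0}\pi(y)\,\frac{p(y)}{\pi(y)}\prod_{j\in G}\frac{\mu_j^\pi(y)}{\mu_j^*(y)}.$$

Jensen's inequality gives

$$\ln\frac{\langle\psi,\nu_G^\pi\rangle}{V}\ge-\mathrm{KL}(\pi\|p)+\sum_{j\in G}\big(S_\pi(\mu_j^\pi)-S_\pi(\mu_j^*)\big).\tag{3}$$

Each term of the last sum is nonnegative by line 3. □

### 5.2. Error Bounds

Applying the lemma throughout the tree gives our replacement for (1).

**Theorem 1.** *Algorithm 1 returns $Z_l\le Z^*\le Z_u$. If $k\ge d\ge2$ and every group has dimension at most $d$, then with the nets of Lemma 2 each node sends at most $k$ factors, and*

$$Z_u\le Z_l\,\big(1-k^{-2/(d-1)}\big)^{-Cm}$$

*for an absolute constant $C\le2000$. In particular, with singleton groups this holds whenever every separator has at most $d$ configurations.*

*Proof.* Let $\Delta_i$ be the sum of $\delta_G$ over the groups consisting of proper descendants of $i$. We show by induction that every factor $\psi$ over $\mathbf X_{\mathcal S_i}$ satisfies

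$$\max_{\mu\in\mathcal M_i}\langle\psi,\mu\rangle\ge e^{-\Delta_i}\max_{\mu\in\mathcal A_i}\langle\psi,\mu\rangle.\tag{4}$$

At a leaf, $\mathcal M_i=\mathcal A_i$. At an internal node, the maximum over $\mathcal A_i$ equals

$$\sum_{\mathbf X_{\mathcal I_i}}\psi\,\phi_i\prod_{j\in ch(i)}\mu_j\tag{5}$$

for some $\phi_i\in\mathcal K_i$ and $\mu_j\in\mathcal A_j$.

With all other factors fixed, (5) has the form $\langle\psi',\mu_j\rangle$ for a factor $\psi'$ over $\mathbf X_{\mathcal S_j}$. By induction, we can replace each $\mu_j$ in turn by an element of $\mathcal M_j$, losing a factor of at most $e^{\Delta_j}$.

Likewise, with the messages outside a group $G$ fixed, (5) has the form $\langle\psi'',\prod_{j\in G}\mu_j\rangle$. By Lemma 3, we can replace the product of each group in turn by some $\nu_G^\pi$, losing a factor of at most $e^{\delta_G}$. The resulting message belongs to $\mathcal M_i$, which proves (4).

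Taking $i=r$ and $\psi=1$ gives $Z^*\le Z_u$, and $Z_l\le Z^*$ holds by feasibility. The stated ratio follows from Lemma 2, since there are fewer than $m$ groups. □

The logarithmic error per node is $O(k^{-2/(d-1)})$ for $k\ge2^d$, and $O(\ln(d/\ln k))$ for $d\le k\le2^d$. We have not optimized $C$. Using Lemma 1 directly, $(6t+12)^{d-1}$ factors per node give $Z_u\le Z_l\,e^{2m/t^2}$.

## 6. Anytime Inference

Scanning $\mathcal M_j$ once for each $\pi$ would make the running time quadratic in the size of the nets. We avoid this with the following data structure. As usual in computational geometry, we count arithmetic operations on real numbers at unit cost.

**Lemma 4** (Arya et al., 2017; stated in this form by Arya et al., 2018, Lemma 5)**.** *Fix $d\ge3$ and $\alpha>0$. Given a set $\mathcal Q$ of $n$ points in $\mathbb R^d$ and $0<\eta<1$, one can build in time $O(n\log\frac1\eta+\eta^{-(d-1)/2-\alpha})$ a structure with the following property. For any nonzero $v$, it returns in time $O(\log^2\frac1\eta)$ points $q,q'\in\mathcal Q$ such that*

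$$\langle v,q-q'\rangle\ge(1-\eta)\max_{a,a'\in\mathcal Q}\langle v,a-a'\rangle.$$

The score is linear in $\ln\mu$, but these logarithms can have an arbitrarily large range, so the lemma does not apply directly. The proof below shows that only a short range matters.

**Theorem 2.** *Fix $\rho\ge1$ and $\alpha>0$. Given a grouping of order at most $\rho$ and an integer $t\ge1$, one can compute a feasible solution of value $Z_l$ with $Z^*\le Z_l\,e^{3m/t^2}$ using $O(Nt^{\rho+\alpha})$ operations.*

*Proof.* We run Algorithm 1 with the nets $\mathcal N_G=\mathcal N_{d_G,t}$ of Lemma 1 and a relaxed line 3.

Fix a group $G$, and write $d=d_G$ and $R=(t+1)\sqrt d$. For $j\in G$, let $\overline\mu_j$ be the pointwise maximum of $\mathcal M_j$. Call $\mu\in\mathcal M_j$ *eligible* for $\pi$ if $\mu(y)\ge R^{-2}\overline\mu_j(y)>0$ throughout the support of $\pi$. We let $\mu_j^\pi$ be any message whose score is at least the best eligible score minus $1/t^2$. If no message is eligible, we choose arbitrarily.

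*Accuracy.* In the proof of Lemma 3, take $\pi$ as in Lemma 1. Fix $j\in G$ and $y$ with $\pi(y)>0$, and replace $\mu_j^*$ by a message that attains $\overline\mu_j(y)$. The new value is at most $V$ by optimality. Its term at $y$ alone equals $Vp(y)\overline\mu_j(y)/\mu_j^*(y)$. Hence

$$\mu_j^*(y)\ge p(y)\,\overline\mu_j(y)\ge R^{-2}\,\overline\mu_j(y)>0,$$

so $\mu_j^*$ is eligible. By (3), Lemma 3 now holds with $\delta_G=(2+|G|)/t^2\le3|G|/t^2$. These numbers sum to at most $3m/t^2$, and the proof of (4) is unchanged.

*Selection.* Eligibility depends only on the support $J$ of $\pi$, and there are at most $2^{\rho+1}$ supports. Fix $j$ and $J$, and suppose some message is eligible. Let $\Lambda=\ln R^2>1$. Map each eligible $\mu$ to the point of $[-\Lambda,0]^d$ with coordinates $\ln(\mu(y)/\overline\mu_j(y))$ for $y\in J$, and zero elsewhere. The inner product of this point with $\pi$ is $S_\pi(\mu)-S_\pi(\overline\mu_j)$.

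We compute the coordinates within $[-\Lambda,0]$ to additive error $1/(4t^2)$, at a cost of $O(\log 2t)$ operations each. It then suffices to maximize the inner product with $\pi$ up to error $1/(2t^2)$.

For $d\ge3$, add the vertices of $[-4\Lambda,-3\Lambda]^d$ as dummy points, so that the set is full-dimensional. Apply Lemma 4 with $\eta=1/(8\Lambda t^2)$. All inner products with $\pi$ lie in $[-4\Lambda,0]$, so the returned point $q$ is optimal up to $4\Lambda\eta=1/(2t^2)$. It is not a dummy point, because those fall short by at least $2\Lambda$.

For $d=2$, split the points into batches of size at most $|\mathcal N_G|$. Compute the planar convex hull of each batch, and answer every query on every hull by binary search. For $d=1$, take the largest message.

In every case, choosing the constant in Lemma 4 small enough, the selections for node $j$ cost $O\big(t^\alpha(|\mathcal M_j|+t^{d-1})\big)$ operations.

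*Total cost.* By Lemma 1, $|\mathcal M_i|\le|\mathcal K_i|(6t+12)^\rho$. So all selections together cost $O(Nt^{\rho+\alpha})$. A product of messages entering a node has at most $\prod_Gd_G\le2^\rho$ entries. Forming these products therefore costs $O(mt^\rho)$ overall, and the rest of line 5 costs $O(Nt^\rho)$.

Finally, we list the net $\mathcal N_{d,t}$ by enumerating the $O(t^{d-1})$ integer vectors in $[0,R]^d$ that have a zero coordinate. For each, binary search finds the multiple of $\mathbf 1$ to be added, if there is one. □

To obtain an anytime algorithm, run this procedure for $t=1,2,4,\dots$ and keep the best solution and the smallest upper bound found so far.

**Corollary 1.** *Fix $\rho\ge1$ and $\alpha>0$. On groupings of order at most $\rho$, and for every $0<\varepsilon\le1$, the anytime algorithm reaches $Z_u\le(1+\varepsilon)Z_l$ within $O\big(N(m/\varepsilon)^{\rho/2+\alpha}\big)$ operations.*

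*Proof.* The first round with $t\ge\sqrt{6m/\varepsilon}$ gives a ratio of at most $e^{\varepsilon/2}\le1+\varepsilon$. The cost bounds for the rounds up to it form a geometric series. □

The number of operations needed thus has a bound that does not involve the numerical parameters at all. For comparison, the grid-based schemes have exponent $\max_i\sum_{j\in ch(i)}(|\mathbf X_{\mathcal S_j}|-1)$, which is the order of the singleton grouping. Corollary 1 halves this exponent, up to $\alpha$, on every clique tree, and larger groups can reduce it further. For the models of Example 2, it drops from $2(s-1)$ on a binary clique tree to $(s-1)/2+\alpha$.

## 7. Lower Bounds

### 7.1. Number of Factors

We consider the feasible solution and the upper bound separately. A deterministic pruning rule is *local* if the subset of messages it retains at a node depends only on the structure of the tree and on the factor sets in that node's subtree. The rule in Algorithm 1 is local, and so is that of Mauá & de Campos (2012).

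For upper bounds we do not require locality. Let $\mathcal B_i$, $i\in[m]$, be finite nonempty sets of arbitrary factors over $\mathbf X_{\mathcal S_i}$. We call them a *certificate* if, for every $i$ and every factor $\psi$ over $\mathbf X_{\mathcal S_i}$,

$$\max_{\sigma\in\mathcal B_i}\langle\psi,\sigma\rangle\ \ge\max_{\phi_i\in\mathcal K_i,\ \sigma_j\in\mathcal B_j}\ \sum_{\mathbf X_{\mathcal I_i}}\psi\,\phi_i\prod_{j\in ch(i)}\sigma_j.$$

By the induction used for (4), a certificate proves the upper bound $Z_u=\max\mathcal B_r$.

Replacing clusters of factors by their pointwise maxima produces a certificate. So does Algorithm 1 with singleton groups. For $i\ne r$, multiply the messages sent by $i$ by $\exp(\Delta_i+\delta_{\{i\}})$, and set $\mathcal B_r=\{Z_u\}$.

Both lower bounds rest on a packing, which we obtain from the standard volume argument and Gilbert's greedy construction of codes.

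**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. For all $k\ge d\ge2$, there are $0<\beta\le e^{-c_0\ell(k,d)}$ and a finite set of at least $k(1+\beta^{-1/2})$ nonnegative unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $\beta$.*

*Proof.* Let $\ell=\ell(k,d)$, $x=(\ln k)/(d-1)$ and $x_0=(2e^2)^{-4}$.

Suppose $x\ge x_0$. Let $\theta=\arcsin(e^{-x}/7)$ and $\beta=\cos\theta$. Take a maximal set of nonnegative unit vectors with pairwise angles at least $\theta$. The caps of angular radius $\theta$ around them cover the nonnegative part of the sphere, which is a fraction $2^{-d}$ of it.

Each cap covers a fraction at most $\frac12\sin^{d-1}\theta$, because its convex hull lies in a half-ball of radius $\sin\theta$ with the same base. So there are at least $(2\sin\theta)^{-(d-1)}\ge3k$ vectors, which suffices since $\beta>1/4$. Also,

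$$-\ln\beta\ge\frac{e^{-2x}}{98}\ge\frac{1-e^{-2x_0}}{98}\,\ell.$$

Now suppose $x<x_0$. Let $q=\lfloor x^{-1/2}\rfloor$, $n=\lfloor d/q\rfloor$ and $\beta=e^2/q$. Since $k\ge d$, we have $x\ge1/d$. Hence $q\le\sqrt d$ and $n\ge d/(2q)$. Moreover, $\beta\le2e^2\sqrt x\le x^{1/4}\le e^{-\ell/4}$, where the last step uses $1-e^{-2x}\ge x$.

Let $j=\lceil\beta n\rceil$, so that $j\ge e^2dx/2\ge3\ln k$. The fraction of words in $[q]^n$ that agree with a given word in at least $j$ positions is at most

$$\binom njq^{-j}\le\Big(\frac{en}{jq}\Big)^j\le e^{-j}\le k^{-3}.$$

Greedy selection therefore gives at least $k^3$ words, any two of which agree in fewer than $\beta n$ positions. This number suffices, since $\beta^{-1/2}\le d\le k$. Represent each word by the vector in $\mathbb R^{nq}\subseteq\mathbb R^d$ with entry $n^{-1/2}$ at each of its (position, letter) pairs and zero elsewhere. □

The following result shows that Theorem 1 is optimal up to the value of $C$.

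**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge d\ge2$ and all odd $m\ge3$, on clique trees with $m$ nodes and separators of at most $d$ configurations.*

*(a) For every local rule that retains at most $k$ messages per node, there is an instance with $Z^*=1$ and $Z_l\le e^{-cm\ell(k,d)}$.*

*(b) There is an instance with $Z^*=1$ on which every certificate with at most $k$ factors per node has $Z_u\ge e^{cm\ell(k,d)}$.*

*Proof.* Let $\mathcal Q$ and $\beta$ be given by Lemma 5, and write $m=2n+1$. The root has no variables and the single factor $1$. It has $n$ children, called middle nodes, each with one leaf child. A middle node and its leaf contain one variable with $d$ states, which occurs nowhere else.

Every leaf has factor set $\mathcal Q$, and the factors of the middle nodes will also be unit vectors. The value of a solution is then a product of $n$ inner products, each at most $1$.

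(a) At each leaf the rule discards some $a\in\mathcal Q$, independently of the factors at the middle nodes. Give the corresponding middle node the set $\{a\}$. Then $Z^*=1$ and $Z_l\le\beta^n$.

(b) Give each middle node the normalized sums of all nonempty subsets of $\mathcal Q$. Again $Z^*=1$. Consider the set $\mathcal B_i$ of a leaf. Taking $\psi=a$ shows that each $a\in\mathcal Q$ has some $\sigma\in\mathcal B_i$ with $\langle a,\sigma\rangle\ge1$. Since $|\mathcal B_i|\le k$, a single $\sigma$ serves $h\ge1+\beta^{-1/2}$ of these vectors. Their normalized sum $\phi$ satisfies

$$\langle\phi,\sigma\rangle^2\ge\frac{h^2}{h+h(h-1)\beta}=\frac1{\beta+(1-\beta)/h}\ge\beta^{-1/2}.$$

So the certificate contains a number at least $\beta^{-1/4}$ at every middle node, and $Z_u\ge\beta^{-n/4}$.

Since $n\ge m/3$, both claims hold with $c=c_0/12$. □

The condition $k\ge d$ in Theorem 1 is necessary for local rules. If $k<d$, the argument for (a) with the standard basis as $\mathcal Q$ gives $Z_l=0$.

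### 7.2. Running Time

Theorem 3 concerns algorithms that propagate sets of factors. For arbitrary algorithms we give a reduction, which is a multidimensional version of the reduction from Partition by de Campos (2011).

A *hidden chain* has latent variables $H_0,\dots,H_n$, binary decisions $X_1,\dots,X_n$, factors over the triples $(H_{i-1},X_i,H_i)$, and unary factors on $H_0$ and $H_n$. If each $H_i$ has $\rho+1$ states, its natural clique path has order $\rho$.

**Theorem 4.** *Fix an integer $\rho\ge1$ and $0<\alpha<\rho/2$. Suppose that $(1+\varepsilon)$-approximate MAP assignments in hidden chains with $\rho+1$ latent states can be found in time $\varepsilon^{-\rho/2+\alpha}$ times a polynomial in the input length. Then Subset Sum with $n$ positive integers and target $T$ can be solved in time $T^{1-2\alpha/\rho}\,\mathrm{poly}(n,\log T)$.*

*Proof.* Discard the items larger than $T$. Let $d=\rho+1$ and $B=\lfloor T^{1/\rho}\rfloor+1$, and write item $i$ in base $B$ as $\sum_{j\in[\rho]}z_{ij}B^{j-1}$.

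At most $(n+1)^\rho$ vectors $b\in\{0,\dots,nB\}^\rho$ satisfy $\sum_jb_jB^{j-1}=T$, because $b_1,\dots,b_{j-1}$ determine $b_j$ modulo $B$. We enumerate them. For each one, it suffices to decide whether some $x\in\{0,1\}^n$ is a *solution*, meaning that $\sum_ix_iz_{ij}=b_j$ for all $j$.

Let $\theta=1/(8dnB)$. For $i=0,\dots,n$ and $j\in[\rho]$, define

$$\xi_{ij}=\theta\Big(\sum_{l\le i}x_lz_{lj}-b_j\Big),\qquad f_{ij}=e^{\xi_{ij}+\theta(n-i)B},\qquad f_{i0}=d\,e^{\sum_j\xi_{ij}/d}-\sum_{j\in[\rho]}f_{ij}.$$

The vector $f_0$ does not depend on $x$. It is positive, since $f_{00}\ge de^{-1/(8d)}-(d-1)e^{1/(8d)}\ge5/8$. For $i\ge1$,

$$f_{ij}=\tau_j\,f_{i-1,j},\qquad f_{i0}=\tau_0\,f_{i-1,0}+\sum_{j\in[\rho]}(\tau_0-\tau_j)f_{i-1,j},$$

where $\tau_0=e^{\theta x_i\sum_jz_{ij}/d}\ge1$ and $\tau_j=e^{\theta(x_iz_{ij}-B)}\le e^{-\theta}$. These coefficients are nonnegative and depend only on $i$ and $x_i$, so they define a factor over $(H_{i-1},X_i,H_i)$. Put the factor $f_0$ on $H_0$ and the indicator of state $0$ on $H_n$. The value of $x$ is then $f_{n0}$.

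A solution has value $1$. For any other $x$, some $l\in[\rho]$ has $\theta\le|\xi_{nl}|\le1$. Apply the inequality of arithmetic and geometric means to two copies of $e^{\xi_{nl}/2}$ and the numbers $e^{\xi_{nj}}$ with $j\ne l$. This gives

$$f_{n0}\le2e^{\xi_{nl}/2}-e^{\xi_{nl}}=1-\big(e^{\xi_{nl}/2}-1\big)^2\le1-\theta^2/9.$$

All nonzero entries lie in $[\theta/2,d]$. Round those of $f_0$ and of the $n$ transition factors to rationals of $O(\log(nB))$ bits, each within a factor $e^{\pm\theta^2/(36(n+1))}$. Every value changes by a factor of at most $e^{\theta^2/36}$. Solutions therefore still exceed all other assignments by a factor of at least $e^{\theta^2/18}$.

With $\varepsilon=\theta^2/18$, the approximation algorithm must return a solution if one exists. Finally, $\varepsilon^{-\rho/2+\alpha}=O\big((nB)^{\rho-2\alpha}\big)=O\big(n^\rho\,T^{1-2\alpha/\rho}\big)$. □

We know of no such algorithm for Subset Sum. Abboud et al. (2022) excluded one under the Strong Exponential Time Hypothesis, but a refutation of that hypothesis has since been announced (OpenAI, 2026). We therefore present Theorem 4 only as a reduction. No result in this paper relies on a complexity assumption.

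## 8. Conclusion

When $k\ge d$ factors are propagated per node, the best worst-case value of $\ln(Z_u/Z_l)$ is $\Theta(m\,\ell(k,d))$, with absolute constants. It is attained by maximizing weighted geometric means over a fixed net of weights. The same rule lets a node combine its children without enumerating all combinations of their messages, and it yields an anytime approximation scheme with exponent $\rho/2+\alpha$.

The optimality of this exponent among all algorithms remains unproved. We have also not tested the method empirically. Our upper bound charges every group its worst-case loss, and it would be useful to tighten it adaptively on easy instances.
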